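# The Price of Domain Invariance for Gaussian-Kernel Feature Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multidomain Discriminant Analysis (MDA) seeks a Gaussian-kernel feature transformation $\mathbf W$ under which each class has the same distribution in every domain. The invariance term in its objective compares only the means of the transformed distributions. We ask how large the norm $\|\mathbf W\|=\operatorname{tr}(\mathbf B^T\mathbf{KB})^{1/2}$ must be to match the distributions themselves while keeping the classes apart. For any finite family of linearly independent class-conditional densities on $[-1,1]^d$, we show that $\log\|\mathbf W\|$ of order $M^{1/d}\log M$ suffices to match $M$ moments exactly. Consequently, order $(\log\frac1\varepsilon)^{1/d}(\log\log\frac1\varepsilon)^{1-1/d}$ suffices for Gaussian-kernel discrepancy $\varepsilon$, and $\varepsilon^{-1/d+o(1)}$ suffices for Wasserstein discrepancy $\varepsilon$. All three rates are optimal over such families, the first two even for densities of any prescribed finite smoothness. The results are at the population level, and the constants depend on the family.

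## 1 INTRODUCTION

A classifier is often trained on data from several sources whose distributions differ. A common approach to domain generalization (DG) is to learn features whose distribution does not depend on the source (Muandet et al., 2013; Ghifary et al., 2017). When the label causes the features, the natural requirement is invariance within each class (Gong et al., 2016; Li et al., 2018), since this property survives any change of the class priors.

MDA (Hu et al., 2019) pursues this requirement with a transformation $\mathbf W=\boldsymbol\Phi^T\mathbf B$ from a Gaussian reproducing kernel Hilbert space (RKHS) to $\mathbb R^q$. Its *average class discrepancy* measures how far apart the classes are. Its *average domain discrepancy* vanishes exactly when the class-conditional distributions agree across domains. Its learning bounds grow with $\|\mathbf W\|^2=\operatorname{tr}(\mathbf B^T\mathbf{KB})$.

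The guarantee for the average domain discrepancy concerns the data before the transformation. After $\mathbf W$ is applied, the quantity that MDA minimizes is a distance between means in $\mathbb R^q$. This suggests a question:

> How large must $\operatorname{tr}(\mathbf B^T\mathbf{KB})$ be if the transformed distributions themselves are to be nearly invariant, while the classes stay separated?

Earlier results do not quantify this cost. Exactly invariant measurable features exist by the theorem of Dvoretzky, Wald and Wolfowitz (1951), but that theorem gives no regularity, so approximating them gives no rate. Lower bounds for approximating a given function with a Gaussian kernel (Smale and Zhou, 2003) do not apply either, because the learner may choose among all invariant features.

In this paper we determine the worst-case cost for three notions of invariance.

| Requirement on the transformed distributions | Order of $\log\lVert\mathbf W\rVert$ |
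|---|---|
| First $M$ moments equal | $M^{1/d}\log M$ |
| Average domain discrepancy at most $\varepsilon$ | $(\log\frac1\varepsilon)^{1/d}(\log\log\frac1\varepsilon)^{1-1/d}$ |
| Wasserstein distance at most $\varepsilon$ | $\varepsilon^{-1/d+o(1)}$ |

The upper bounds hold for every finite family of densities on the cube, and they are attained by features that nearly reproduce any given invariant classifier. The lower bounds hold after an arbitrarily small perturbation of one density. For the first two rows, this perturbation is small in $C^r$, provided that density is bounded away from zero. For the third row, it is small in $L^1$.

Section 2 collects facts about the Gaussian RKHS. Section 3 defines the problem and constructs the features. Section 4 states the lower bounds, and Section 5 concludes. The appendix contains the remaining proofs and further related work.

## 2 PRELIMINARY ON THE GAUSSIAN RKHS

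Let $\mathcal X=[-1,1]^d$ with $d\ge1$, and let $k(x,x')=e^{-|x-x'|^2/2\sigma^2}$ with $\sigma$ fixed. The RKHS $\mathcal H$ consists of the functions

$$f(x)=e^{-|x|^2/2\sigma^2}\sum_{a\in\mathbb N_0^d}w_ax^a,\qquad \|f\|_{\mathcal H}^2=\sum_a w_a^2\,a!\,\sigma^{2|a|}<\infty \tag{1}$$

(Minh, 2010). In particular, $\|f\|_\infty\le\|f\|_{\mathcal H}$. We write $\Pi_D$ for the polynomials of degree at most $D$ in each variable. The letter $C$ denotes positive constants that may change from line to line and never depend on a degree or on the norm budget $R$.

We use three classical facts (see DeVore and Lorentz, 1993; the multivariate forms follow one variable at a time).

- **Markov and Bernstein inequalities.** If $h$ has degree $M$ and $|h|\le1$ on $[-1,1]$, then $|h'(t)|\le\min\{M^2,M/\sqrt{1-t^2}\}$. A trigonometric polynomial $h$ of degree $D$ satisfies $\|h'\|_\infty\le D\|h\|_\infty$.
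- **Coefficient bound.** The monomial coefficients of $F\in\Pi_D$ are at most $C^D\|F\|_\infty$.
- **Jackson's theorem.** There are continuous linear maps $\mathcal L_D:C(\mathcal X)\to\Pi_D$ with $\|\theta-\mathcal L_D\theta\|_\infty\le CD^{-d-1}\|\theta\|_{C^{d+1}}$. A 1-Lipschitz function on $[0,1]$ is within $C/M$ of a polynomial of degree $M$.

**Lemma 1.** *For all large $D$:*

*(a) every $F\in\Pi_D$ satisfies $\|e^{-|x|^2/2\sigma^2}F\|_{\mathcal H}\le D^{CD}\|F\|_\infty$;*

*(b) for every $f\in\mathcal H$ there is $F\in\Pi_D$ with $\|f-F\|_\infty\le D^{-D/4}\|f\|_{\mathcal H}$.*

*Proof.* Part (a) follows from (1), the coefficient bound and $a!\le(D!)^d$.

For (b), the Cauchy–Schwarz inequality in (1) shows that $f$ is entire, with $|f(z)|\le\|f\|_{\mathcal H}e^{|z|^2/\sigma^2}$. Apply Cauchy's estimate to $\zeta\mapsto f(\zeta x)$ on $|\zeta|=\sqrt D$. The homogeneous Taylor term of degree $n$ is then at most $\|f\|_{\mathcal H}e^{dD/\sigma^2}D^{-n/2}$ on $\mathcal X$. Sum over $n>D$. ∎

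The degree corresponding to a norm budget $R$ is therefore of order

$$D_R:=\frac{\log R}{\log\log R}.$$

## 3 HIGH-ORDER INVARIANT FEATURES

### 3.1 PROBLEM DEFINITION

There are $m\ge2$ domains and $c\ge2$ classes. Let $\mathcal P=\{\mathbb P^s_j\}$, where $\mathbb P^s_j$ is the distribution of $X$ in class $j$ of domain $s$. The class priors are arbitrary.

**Assumption 1.** Each $\mathbb P^s_j$ has a density $p^s_j\in L^1(\mathcal X)$.

A transformation is a tuple $\mathbf W=(f_1,\dots,f_q)\in\mathcal H^q$, viewed as a map $\mathcal X\to\mathbb R^q$. Its squared norm $\|\mathbf W\|^2=\sum_i\|f_i\|_{\mathcal H}^2$ equals $\operatorname{tr}(\mathbf B^T\mathbf{KB})$ when $\mathbf W=\boldsymbol\Phi^T\mathbf B$. We write $\mathbf W\mathbb P$ for the law of $\mathbf W(X)$ under $\mathbb P$.

As in MDA, $\Psi^{acd}_{\mathbf W}$ is the average squared distance between the class means of $\mathbf W(X)$, each class being pooled over domains. These means lie in the convex hull of $\mathbf W(\mathcal X)$, so

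$$\Psi^{acd}_{\mathbf W}\ge\omega^2\quad\Longrightarrow\quad\operatorname{diam}\mathbf W(\mathcal X)\ge\omega. \tag{2}$$

### 3.2 INVARIANCE MEASURES

**Definition 1 (Order of invariance).** $\operatorname{ord}(\mathbf W)$ is the supremum of the integers $M$ such that, for each $j$, the moments of $\mathbf W\mathbb P^s_j$ of degree at most $M$ do not depend on $s$.

The invariance term of MDA vanishes exactly when $\operatorname{ord}(\mathbf W)\ge1$.

**Definition 2 (Discrepancies after transformation).** Let MMD be the maximum mean discrepancy for a Gaussian kernel of fixed bandwidth $\tau$ on $\mathbb R^q$, and let $W_1$ be the first Wasserstein distance. Set

$$\Psi^{add}(\mathbf W\mathcal P)=\frac1{c\binom m2}\sum_j\sum_{s<s'}\mathrm{MMD}^2(\mathbf W\mathbb P^s_j,\mathbf W\mathbb P^{s'}_j),$$

$$\Psi^{wdd}(\mathbf W\mathcal P)=\max_{j,s,s'}W_1(\mathbf W\mathbb P^s_j,\mathbf W\mathbb P^{s'}_j).$$

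The first is the average domain discrepancy of Hu et al., evaluated on the transformed distributions. Each of the two measures vanishes exactly when those distributions are invariant.

**Definition 3 (Invariant classifier).** An invariant classifier is a measurable map $g=(g_1,\dots,g_c)$ from $\mathcal X$ to the probability simplex whose confusion matrix $\big(\int g_\ell\,d\mathbb P^s_j\big)_{j,\ell}$ does not depend on $s$.

Any classifier applied to any exactly invariant representation is of this kind.

### 3.3 FEATURE TRANSFORMATION

**Theorem 1.** *Under Assumption 1, let $g$ be an invariant classifier and let $0<\eta<1/(2c)$. There is $C$ such that, for all large $R$, some $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le R$ and $0\le f\le1$ satisfies*

$$\mathbb P^s_j\big(|f-\ell/c|\le\eta\big)\ge\int g_\ell\,d\mathbb P^s_j-\eta\qquad\text{for all }s,j,\ell, \tag{3}$$

*and*

$$\operatorname{ord}(f)\ge\frac{D_R^d}{C},\qquad \Psi^{add}(f\mathcal P)\le\exp\Big(-\frac{D_R^d\log D_R}{C}\Big),\qquad \Psi^{wdd}(f\mathcal P)\le\frac C{D_R^d}. \tag{4}$$

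By (3), rounding $cf$ gives nearly the confusion matrix of $g$, and hence nearly its accuracy under every class prior.

The construction imitates $g$ on most of the cube and uses a few small cubes to cancel the remaining moment errors. On each small cube, the feature must take $D^d$ adjustable values while staying within $O(D^{-d})$ of a polynomial of degree $D$. A finite version of the staircase of Whitney (1935) achieves this. Its relative gaps are widest at the finest level, which avoids a logarithmic loss.

**Lemma 2.** *Let $0<\rho<1/2$ and $D=2^J$. There are disjoint congruent cubes $U_0,\dots,U_{D^d-1}\subset(0,1)^d$ of total volume at least $1-\rho$ with the following property. To every 2-Lipschitz $G:[0,1]\to[0,1]$ with $G(0)=0$ one can assign $\mathcal TG\in C_c^\infty((0,1)^d)$, continuously in the sup norm, so that*

$$0\le\mathcal TG\le1,\qquad \mathcal TG=G(k/D^d)\ \text{on }U_k,\qquad \|\mathcal TG\|_{C^{d+1}}\le C_{d,\rho}D.$$

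*Proof.* Start with the cube $[0,1]^d$, paired with the interval $[0,1]$. At level $n=1,\dots,J$, split each cube into $2^d$ equal subcubes. Shrink each about its centre by the factor $1-\rho_n$, where

$$\rho_n=\frac{\rho}{2d(J-n+1)^2}.$$

Split the paired interval into $2^d$ equal parts and give one to each child. The final volume is at least $1-d\sum_n\rho_n\ge1-\rho$.

For a cube $U$ of level $n$, let $t_U$ be the left endpoint of its interval and let $U^-$ be its parent. Choose a smooth $0\le\chi_U\le1$ that equals 1 on $U$, is supported inside the unshrunk subcube, and has $\|\chi_U\|_{C^{d+1}}\le C(2^n/\rho_n)^{d+1}$. Define

$$\mathcal TG=\sum_{n=1}^J\ \sum_{U\text{ of level }n}\big(G(t_U)-G(t_{U^-})\big)\chi_U .$$

On the support of $\chi_U$, the earlier levels sum to $G(t_{U^-})$. Adding level $n$ there gives a convex combination of $G(t_{U^-})$ and $G(t_U)$, equal to $G(t_U)$ on $U$. This proves the first two claims.

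Within level $n$, the supports are disjoint and the coefficients are at most $2\cdot2^{-d(n-1)}$. Hence

$$\|\mathcal TG\|_{C^{d+1}}\le C\sum_{n\le J}2^n(J-n+1)^{2d+2}\le C2^J.\qquad∎$$

*Proof of Theorem 1.* Let the coordinates of $\Delta:\mathcal X\to\mathbb R^N$ form a basis of the span of the differences $p^s_j-p^1_j$. Then $\int\Delta=0$ and $\int g_\ell\Delta=0$. To obtain $\operatorname{ord}(f)\ge M$, it suffices that

$$\int h(f)\,\Delta=0\quad\text{for all polynomials $h$ with $\deg h\le M$ and $h(0)=0$.} \tag{5}$$

If $N=0$, this is automatic, and the correction cubes below are omitted.

**Step 1: correction cubes.** The values of $\Delta$ at interior Lebesgue points generate $\mathbb R^N$ as a convex cone. Otherwise $u\cdot\Delta\ge0$ almost everywhere for some $u\ne0$. Since $\int\Delta=0$, this would give $u\cdot\Delta=0$, contradicting independence.

Choose distinct interior Lebesgue points $x_1,\dots,x_n$ whose values $v_i=\Delta(x_i)$ already generate this cone. There are $a_i>0$ and linear functionals $\Lambda_i$ with

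$$\sum_ia_iv_i=0,\qquad \sum_i\Lambda_i(w)v_i=w\quad(w\in\mathbb R^N).$$

Put $\kappa=(16\sum_i\|\Lambda_i\|/a_i)^{-1}$, and fix $0<\rho<1/2$ with $2\rho\sum_ia_i|v_i|\le\kappa$. Let $Q_i$ be the closed cube centred at $x_i$ of volume $a_iV$, and let $Z=\bigcup_iQ_i$. For small $V$, these cubes are disjoint, lie in $\mathcal X$, and satisfy

$$\sum_i\int_{Q_i}|\Delta-v_i|\le\kappa V. \tag{6}$$

**Step 2: imitating $g$.** Let $b=\Delta/|\Delta|$, with $b=0$ where $\Delta=0$. Put

$$\tilde g_\ell=\Big((1-\tfrac\eta2)g_\ell+\tfrac\eta{4c}+u_\ell\cdot b\Big)\mathbf 1_{\mathcal X\setminus Z}.$$

As $V\to0$, the matrix $\int_{\mathcal X\setminus Z}\Delta b^T$ tends to a positive definite limit. We can therefore choose vectors $u_\ell\to0$ with $\int\tilde g_\ell\Delta=0$. Fix $V$ so small that (6) holds, $|u_\ell|\le\eta/(4c)$, and $\mathbb P^s_j(Z)\le\eta/4$. Then

$$\tilde g_\ell\ge0,\qquad\sum_\ell\tilde g_\ell\le1,\qquad\int\tilde g_\ell\,d\mathbb P^s_j\ge\int g_\ell\,d\mathbb P^s_j-\tfrac{3\eta}4 .$$

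The Dvoretzky–Wald–Wolfowitz theorem states that such functions can be replaced by indicators of disjoint sets without changing their integrals against finitely many given integrable functions. Apply it on $\operatorname{int}\mathcal X\setminus Z$ and pass to large compact subsets. This gives disjoint compact sets $A_\ell\subset\operatorname{int}\mathcal X\setminus Z$ with

$$\mathbb P^s_j(A_\ell)\ge\int g_\ell\,d\mathbb P^s_j-\eta,\qquad\sum_\ell\Big|\int_{A_\ell}\Delta\Big|\le\frac{\kappa V}2. \tag{7}$$

Let $S(t)=3t^2-2t^3$, a bijection of $[0,1]$. Choose a smooth $\theta_0:\mathcal X\to[0,1]$ with $S(\theta_0)=\ell/c$ on $A_\ell$. Take its support in a neighbourhood of $\bigcup_\ell A_\ell$ that avoids $Z$ and is so small that

$$\Big|\int H(\theta_0)\Delta\Big|\le\kappa V\quad\text{whenever }|H|\le1\text{ and }H(0)=0. \tag{8}$$

All these objects are now fixed, and constants may depend on them.

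**Step 3: candidate features.** Let $\mathcal M$ be the set of probability measures on $[0,1]$ that dominate half of Lebesgue measure. It is convex and weakly compact. The quantile function of a member of $\mathcal M$ is 2-Lipschitz and vanishes at 0. Weak convergence in $\mathcal M$ therefore implies uniform convergence of quantile functions.

Let $D=2^J$ be large. For $\mu=(\mu_1,\dots,\mu_n)\in\mathcal M^n$ with quantile functions $G_i$, let $\mathcal T_iG_i$ be $\mathcal TG_i$ rescaled to $Q_i$. Define

$$\theta_\mu=\theta_0+\sum_i\mathcal T_iG_i,\qquad f_\mu=E_D\cdot S(\mathcal L_D\theta_\mu),$$

where

$$E_D(x)=e^{-|x|^2/2\sigma^2}\sum_{k\le D}\frac{(|x|^2/2\sigma^2)^k}{k!}\in[1-2^{-D},1].$$

We have $0\le\theta_\mu\le1$. Lemma 2 and Jackson's theorem give $\|\mathcal L_D\theta_\mu-\theta_\mu\|_\infty\le CD^{-d}\le1/4$. Since $S$ maps $[-\frac14,\frac54]$ into $[0,1]$, it follows that $0\le f_\mu\le1$.

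Lemma 1(a), applied in degree $5D$, gives $\|f_\mu\|_{\mathcal H}\le D^{CD}$. By (7), every $f_\mu$ satisfies (3) for large $D$. The map $\mu\mapsto f_\mu$ is continuous in the sup norm.

**Step 4: the moment error.** Let $h$ be as in (5), with $|h|\le1$ on $[0,1]$, and put $H=h\circ S$. We have $S'=6t(1-t)$ and $S(1-S)=t^2(1-t)^2(3-2t)(1+2t)$. Bernstein's inequality on $[0,1]$ therefore gives

$$|H'(t)|\le\frac{6M}{\sqrt{(3-2t)(1+2t)}}\le5M\qquad\text{on }[-\tfrac14,\tfrac54].$$

Using Markov's inequality for the factor $E_D$, we get

$$\|h(f_\mu)-H(\theta_\mu)\|_\infty\le CMD^{-d}+2M^22^{-D}. \tag{9}$$

Lemma 2 and a Riemann sum for $H\circ G_i$ give

$$\Big|\frac1{a_iV}\int_{Q_i}H(\mathcal T_iG_i)-\int H\,d\mu_i\Big|\le2\rho+10MD^{-d}. \tag{10}$$

Define a linear map $e_\mu$ on the polynomials in (5) by

$$\int h(f_\mu)\Delta=V\sum_ia_iv_i\int h\circ S\,d\mu_i+e_\mu(h). \tag{11}$$

Take $M=\lfloor D^d/C_1\rfloor$ with $C_1$ a sufficiently large constant. Inequalities (6) and (8), and the term $2\rho$ in (10), each contribute at most $\kappa V$ to $|e_\mu(h)|$. For large $D$, the remaining terms of (9) and (10) contribute at most $\kappa V$ together. Thus

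$$|e_\mu(h)|\le4\kappa V\sup_{[0,1]}|h\circ S|\qquad\text{for all }\mu.$$

**Step 5: exact cancellation.** Let $\Gamma(\mu)$ be the set of $\mu'\in\mathcal M^n$ such that

$$V\sum_ia_iv_i\int h\circ S\,d\mu_i'=-e_\mu(h)\quad\text{for all $h$ as in (5).}$$

This set is convex, and $\Gamma$ has closed graph.

To see that $\Gamma(\mu)$ is nonempty, use the Hahn–Banach and Riesz theorems to find signed measures $\nu_i$ on $[0,1]$ with

$$\int h\circ S\,d\nu_i=\frac{\Lambda_i(e_\mu(h))}{a_iV},\qquad\sum_i\|\nu_i\|\le\frac14 .$$

Set $\mu_i'=\frac12\mathrm{Leb}+\sum_k|\nu_k|-\nu_i+\beta_i\delta_0$, where $\beta_i\ge0$ makes the total mass one. Then $\mu_i'\in\mathcal M$. The terms common to all $i$ cancel because $\sum_ia_iv_i=0$, and $\delta_0$ contributes nothing because $h(0)=0$. What remains is $-\sum_i\Lambda_i(e_\mu(h))v_i=-e_\mu(h)$.

A correspondence with closed graph and nonempty convex values, from a compact convex subset of a locally convex Hausdorff space to itself, has a fixed point (Glicksberg, 1952). At a fixed point of $\Gamma$, equation (11) becomes (5).

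**Step 6: the rates.** Take the largest $D=2^J$ with $D^{CD}\le R$. Then $D\asymp D_R$ and $M\asymp D_R^d$. Two laws on $[0,1]$ with the same first $M$ moments are within $C/M$ in $W_1$, by Jackson's theorem and Kantorovich duality. They are within $2M^{-M/4}$ in MMD, by Lemma 1(b) in dimension one. This proves (4). ∎

## 4 LOWER BOUND ANALYSIS

The next two theorems apply to every $\mathbf W\in\mathcal H^q$. They therefore cover $\boldsymbol\Phi^T\mathbf B$ for every sample and every choice of $\mathbf B$.

**Theorem 2.** *Under Assumption 1, suppose that $p^1_1$ is bounded away from zero. Let $r\in\mathbb N$ and $\delta>0$. One can replace $p^1_1$ by a density $p^1_1+\psi$, with $\|\psi\|_{C^r}\le\delta$, so that the following holds. For each $q$ and $\omega>0$ there is $C$ such that, for all large $R$, every $\mathbf W\in\mathcal H^q$ with $\|\mathbf W\|\le R$ and $\operatorname{diam}\mathbf W(\mathcal X)\ge\omega$ satisfies*

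$$\operatorname{ord}(\mathbf W)\le CD_R^d,\qquad\Psi^{add}(\mathbf W\mathcal P)\ge e^{-CD_R^d\log D_R},\qquad\Psi^{wdd}(\mathbf W\mathcal P)\ge(\log R)^{-C}.$$

The proof is in Appendix B. The first two bounds match Theorem 1. The proof shows that almost every draw of a random perturbation $\psi$ works. For such a family, no nonconstant Gaussian-kernel transformation is exactly invariant.

The third bound leaves its exponent unspecified. Rougher densities give the exponent of Theorem 1.

**Theorem 3.** *Under Assumption 1, let $0<\delta<1$. One can replace $p^1_1$ by $(1-\delta)p^1_1+\delta p^*$, for a suitable density $p^*$, so that the following holds. For each $\omega>0$ there is $C$ such that, for all large $R$, every $\mathbf W$ with $\|\mathbf W\|\le R$ and $\operatorname{diam}\mathbf W(\mathcal X)\ge\omega$ satisfies*

$$\Psi^{wdd}(\mathbf W\mathcal P)\ge\frac1{C(\log R)^d(\log\log R)^{3d+9}}.$$

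The proof is in Appendix C. Together, the three theorems answer the question of the introduction.

**Corollary 1.** *Suppose that the $mc$ densities are linearly independent. Fix $q$ and a sufficiently small $\omega>0$. Among transformations with $\Psi^{acd}_{\mathbf W}\ge\omega^2$, as $M\to\infty$ or $\varepsilon\to0$, one can achieve*

- *$\operatorname{ord}(\mathbf W)\ge M$ with $\log\|\mathbf W\|=O(M^{1/d}\log M)$;*
- *$\Psi^{add}(\mathbf W\mathcal P)\le\varepsilon$ with $\log\|\mathbf W\|=O\big((\log\frac1\varepsilon)^{1/d}(\log\log\frac1\varepsilon)^{1-1/d}\big)$;*
- *$\Psi^{wdd}(\mathbf W\mathcal P)\le\varepsilon$ with $\log\|\mathbf W\|\le\varepsilon^{-1/d+o(1)}$.*

*For every $r$, the first two orders are necessary for some linearly independent family of positive $C^r$ densities. The third is necessary for some linearly independent family of densities.*

*Proof.* By independence, there is a measurable $w$ with $|w|\le1$ whose mean under $\mathbb P^s_j$ depends on $j$ but not on $s$. Apply Theorem 1 to $g=(\frac{1+w}2,\frac{1-w}2,0,\dots,0)$. By (3), the mean of $f$ in class $j$ is within $(c+1)\eta$ of $\sum_\ell\frac\ell c\int g_\ell\,d\mathbb P^s_j$. For small $\eta$, this bounds $\Psi^{acd}_f$ below uniformly in $R$. Pad $f$ with zero coordinates and invert (4).

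Linear independence survives small $L^1$ perturbations. The converse statements therefore follow from (2) by inverting Theorems 2 and 3. ∎

For $d\ge2$, the two discrepancies behave very differently. On the smooth families of Corollary 1, the features of Theorem 1 have average domain discrepancy smaller than every power of $1/R$. Yet every transformation of that norm that keeps the classes $\omega$ apart has Wasserstein discrepancy at least $(\log R)^{-C}$.

## 5 CONCLUSION

We determined the worst-case norm that a Gaussian-kernel transformation needs to make finitely many class-conditional densities on a cube nearly invariant. A norm budget $R$ buys order $(\log R/\log\log R)^d$ exactly matched moments, and in general no more.

The construction is an existence result. It gives no training algorithm and no guarantee for domains outside the given family. For smooth densities, we showed that Wasserstein invariance can require a norm exponential in a power of $1/\varepsilon$, but we did not determine that power.

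# Appendix

## A Reduction to Polynomials

Let $\Pi_D^*$ be the set of $F\in\Pi_D$ with $F(\mathcal X)=[-1,1]$.

Suppose that $\|\mathbf W\|\le R$ and $\operatorname{diam}\mathbf W(\mathcal X)\ge\omega$. For some unit vector $e$, the function $f=e\cdot\mathbf W$ has range $[t_0-b,t_0+b]$ with $\omega/2\le b\le R$. It also satisfies $\|f\|_{\mathcal H}\le R$. Put $\bar f=(f-t_0)/b$.

Let $D$ be a power of two in $[10D_R,20D_R]$. For large $R$ we have $D^{D/4}\ge R^2$, so Lemma 1(b) approximates $f$ within $1/R$. An affine adjustment of the approximant gives

$$F\in\Pi_D^*,\qquad\|\bar f-F\|_\infty\le C/R. \tag{12}$$

This error is eventually smaller than any fixed power of $1/D$. Projection onto $e$ is 1-Lipschitz, so

$$\Psi^{wdd}(\mathbf W\mathcal P)\ge\tfrac\omega2\,W_1(\bar f\mathbb P^1_1,\bar f\mathbb P^2_1). \tag{13}$$

## B Proof of Theorem 2

Let $e_a$, $a\in\mathbb N_0^d$, be the orthonormal products of Legendre polynomials on $\mathcal X$. They satisfy $\|e_a\|_\infty^2=\prod_i(a_i+\frac12)$. Hence

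$$\|F\|_\infty\le(n+1)^d\|F\|_{L^2}\qquad(F\in\Pi_n). \tag{14}$$

Markov's inequality also gives $\|e_a\|_{C^r}\le C|a|^{2r+d/2}$ for $a\ne0$. Take independent $\xi_a$, uniform on $[-1,1]$, and set

$$\psi=\delta_0\sum_{a\ne0}|a|^{-2r-2d}\xi_ae_a .$$

For small $\delta_0>0$, we always have $\|\psi\|_{C^r}\le\delta$, and $p^1_1+\psi$ is a positive density. Put $\Delta=p^1_1+\psi-p^2_1$, so that $\|\Delta\|_1\le2$. Let $T_k$ denote the Chebyshev polynomials.

**Lemma 3.** *There is $K$ such that almost surely, for all large $D$ and with $M=2(D+1)^d$,*

$$\max_{1\le k\le M}\Big|\int T_k(F)\Delta\Big|\ge D^{-K}\qquad\text{for every }F\in\Pi_D^*.$$

*Proof.* Fix $F$. Since $T_k(F)\in\Pi_{MD}$, the vector $y=(\int T_k(F)\Delta)_{k=1}^M$ has the form $y_0+A\xi$. Here $y_0$ is deterministic and $A$ has at most $(MD+1)^d$ columns.

For a unit vector $u\in\mathbb R^M$, the polynomial $h=\sum_ku_kT_k$ has variance $1/2$ under the arcsine law. Its sup-norm distance from the constants is therefore at least $1/\sqrt2$. The same holds for $h(F)$, since $F$ has range $[-1,1]$. Parseval's identity and (14) give

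$$|A^Tu|\ge\delta_0(\sqrt d\,MD)^{-2r-2d}(MD+1)^{-d}/\sqrt2\ge D^{-K_1}.$$

Thus $\det(AA^T)\ge D^{-2K_1M}$. By the Cauchy–Binet formula, some $M\times M$ minor of $A$ has absolute value at least $D^{-K_2M}$. The constants $K_1,K_2$ do not depend on $F$ or $D$. Conditioning on the variables outside this minor gives

$$\Pr(\|y\|_\infty\le t)\le(tD^{K_2})^M .$$

The set $\Pi_D^*$ lies in the unit ball of a normed space of dimension $M/2$. For $t\le1$, it contains a sup-norm net of radius $t/(4M^2)$ with at most $(9M^2/t)^{M/2}$ elements. By Markov's inequality, passing to the nearest net element changes $\|y\|_\infty$ by at most $t/2$.

The probability that some $F$ has $\|y\|_\infty\le t/2$ is therefore at most $(9M^2tD^{2K_2})^{M/2}$. For $t=2D^{-K}$ with $K$ large, this is at most $2^{-M}$. The Borel–Cantelli lemma finishes the proof. ∎

Fix a $\psi$ for which the lemma holds. Given $\mathbf W$, take $\bar f$, $D$ and $F$ from Appendix A. By (12) and Markov's inequality, some $k\le M$ satisfies

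$$\Big|\int T_k(\bar f)\Delta\Big|\ge\tfrac12D^{-K}. \tag{15}$$

**Order and Wasserstein discrepancy.** Inequality (15) gives $\operatorname{ord}(\mathbf W)<M\le CD_R^d$. Since $T_k$ is $M^2$-Lipschitz on $[-1,1]$, inequality (13) gives

$$\Psi^{wdd}(\mathbf W\mathcal P)\ge\frac{\omega D^{-K}}{4M^2}\ge(\log R)^{-C}.$$

**Average domain discrepancy.** The absolute values of the coefficients of $T_k$ sum to at most $3^k$. For large $D$, (15) therefore implies $|\int\bar f^{\,k'}\Delta|\ge4^{-M}$ for some $k'\le M$.

The Taylor polynomial of degree $2M$ of $t\mapsto\int e^{it\bar f}\Delta$ then has a coefficient of size at least $4^{-M}/M!$. By the coefficient bound, its sup norm on $[-1,1]$ is at least $C^{-M}/M!$. The Taylor remainder is at most $2/(2M+1)!$, which is negligible in comparison.

Put $\chi(z)=\int e^{iz\cdot\mathbf W}\Delta$ for $z\in\mathbb R^q$. We have found a point $z_0=te/b$, with $|z_0|\le2/\omega$, at which

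$$|\chi(z_0)|\ge\beta:=e^{-CM\log M}.$$

Since $|\mathbf W|\le R$, the function $\chi$ is $2R$-Lipschitz. So $|\chi|\ge\beta/2$ on the ball of radius $\beta/(4R)$ about $z_0$. The Fourier representation of the Gaussian kernel gives

$$\mathrm{MMD}^2(\mathbf W\mathbb P^1_1,\mathbf W\mathbb P^2_1)=\mathbb E_{z\sim\mathcal N(0,\tau^{-2}I)}|\chi(z)|^2\ge\frac{\beta^{q+2}}{CR^q}.$$

Finally, $R\le D^D$ and $M\log M\asymp D_R^d\log D_R$. This proves the remaining bound. ∎

## C Proof of Theorem 3

A feature may cross most of its range inside a thin layer, which carries little probability. Counting all its $D^d$ parameters would then lose a power of $D$. We instead count only the parameters that affect a suitable set of its values.

### Cells

Let $D$ be large, and set

$$L=\log D,\qquad n=D^d\lceil L^{4d+6}\rceil,\qquad\zeta=D^{-3d-3}.$$

Use the coordinates $x_i=\cos(\pi u_i)$, with $u\in[0,1]^d$. In this appendix, volume means Lebesgue measure in $u$. Divide $[0,1]^d$ into $D^d$ closed *cells* of side $1/D$. For $F\in\Pi_D^*$ and a cell $Q$, let $J_Q$ be the interval $F(Q)$.

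Rescale $Q$ to the unit cube. By Bernstein's inequality, every partial derivative of $F$ of order $k$ is then at most $\pi^k$. For large $D$, the Taylor polynomial of degree $\lceil L\rceil$ therefore approximates $F$ and its gradient within $\zeta$. This has two consequences.

- **(F1)** By Markov's inequality, $F$ has Lipschitz constant at most $CL^2(|J_Q|+\zeta)$ on the rescaled cell.
- **(F2)** The restrictions to $Q$ of members of $\Pi_D^*$ can be partitioned into at most $e^{CL^{d+1}}$ sets of sup-norm diameter at most $4\zeta$.

### Many test functions that involve few cells

**Lemma 4.** *For large $D$ and every $F\in\Pi_D^*$, there are a set $\mathcal Q$ of $\gamma\ge1$ cells, an integer $M$ and a length $\lambda\ge1/n$ with*

$$M\lambda\ge\frac1{CL},\qquad M\ge\frac{\gamma L^{d+3}}C,$$

*such that:*

*(a) the set $U=\bigcup_{Q\notin\mathcal Q}J_Q$ is a union of at most $3^d\gamma$ intervals;*

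*(b) there are at least $M/4$ functions $h_k:\mathbb R\to[0,1]$ that are $(2/\lambda)$-Lipschitz, vanish on $U$, and are positive on pairwise disjoint sets, and each $h_k(F)$ equals 1 on a set of volume $1/n$.*

*Proof.* Since $F$ is analytic and nonconstant, its level sets have volume zero. Divide $[-1,1]$ into $n$ intervals whose preimages each have volume $1/n$.

The intervals shorter than $1/n$ have total length at most 1. The others fall into at most $CL$ dyadic length classes. So there are intervals $I_1<\dots<I_M$ with lengths in $[\lambda,2\lambda)$, where $\lambda\ge1/n$ and $M\lambda\ge1/(CL)$. Let $t_k$ be their midpoints and $E$ their union. Put $\alpha=M\lambda/100$.

Call a cell *crossing* if $J_Q$ contains some $t_k$. Let $\mathcal Q$ consist of the crossing cells with $|J_Q\cap E|\ge\alpha|J_Q|$, and let $\gamma=|\mathcal Q|$.

*The set $\mathcal Q$ is small.* We claim that $F^{-1}(E)$ fills at least a fraction $L^{-3d-3}/C$ of each $Q\in\mathcal Q$. If $|J_Q|\le\lambda/2$, then $J_Q\subset E$ and the claim is immediate.

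Otherwise, rescale $Q$ to the unit cube. By (F1), $F$ is $\Lambda$-Lipschitz there, with $\Lambda=CL^2|J_Q|$. Let $u_-$ and $u_+$ minimize and maximize $F$ on the cube, and put $\varrho=\alpha|J_Q|/(4\Lambda\sqrt d)$. For each $z$ in the cube, consider the segment

$$v\mapsto(1-\varrho)\big((1-v)u_-+vu_+\big)+\varrho z,\qquad0\le v\le1 .$$

Its image under $F$ covers $J_Q$, except for two end pieces of length at most $\alpha|J_Q|/4$ each. It therefore covers a part of $E$ of length at least $\alpha|J_Q|/2$. Along the segment, $F$ is $\Lambda\sqrt d$-Lipschitz in $v$, so the set of $v$ mapped into $E$ has measure at least $2\varrho$.

For fixed $v$, the dependence on $z$ scales volume by $\varrho^d$. By Fubini's theorem, $F^{-1}(E)$ fills a fraction at least $2\varrho^{d+1}$ of the cube. Since $\varrho\ge L^{-3}/C$, the claim follows.

The volume of $F^{-1}(E)$ is $M/n$. Hence

$$\gamma\le CL^{3d+3}D^dM/n\le CML^{-d-3}.$$

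*Few midpoints lie in $U$.* Consider the ranges of the crossing cells outside $\mathcal Q$. Their union has a subcover of multiplicity at most two, so it meets $E$ in measure at most $4\alpha$.

If such a range contains $t_k$, it is not contained in $I_k$, since otherwise its cell would belong to $\mathcal Q$. It therefore covers half of $I_k$. Hence at most $8\alpha/\lambda=0.08M$ midpoints lie in $U$. Every midpoint is a value of $F$, so $\gamma\ge1$.

*The test functions.* Each connected component of the union of the cells outside $\mathcal Q$ touches a cell of $\mathcal Q$. There are thus at most $3^d\gamma$ components, which proves (a).

An interval containing $i$ midpoints meets at most $i+1$ of the gaps $[t_k,t_{k+1}]$. So $U$ meets at most $0.08M+3^d\gamma$ gaps. For each even $k<M$ such that $[t_{k-1},t_{k+1}]$ avoids $U$, define

$$h_k(t)=\max\{0,\,1-2\operatorname{dist}(t,I_k)/\lambda\}.$$

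This function equals 1 on $I_k$ and vanishes outside $(t_{k-1},t_{k+1})$. The number of such $k$ is at least $M/2-1-0.08M-3^d\gamma$, which is at least $M/4$ for large $D$. ∎

### One scale

For a signed measure $\nu$ on $\mathcal X$ of total mass zero, write

$$\mathcal W(F,\nu)=\sup\Big\{\int h(F)\,d\nu:\ h\text{ is 1-Lipschitz}\Big\}.$$

**Lemma 5.** *Let $1/D\le w\le1$, and let $\nu_0$ be a signed measure of total mass $-w$ and total variation at most 2. Draw $X_1,\dots,X_n$ independently and uniformly in the coordinates $u$, and put $\nu=\nu_0+\frac wn\sum_i\delta_{X_i}$. For large $D$, with probability at least $1-1/D$,*

$$\mathcal W(F,\nu)\ge\frac w{CLn}\qquad\text{for every }F\in\Pi_D^*.$$

*The constant and the threshold for $D$ depend only on $d$.*

*Proof.* Apply Lemma 4 to every $F$. Classify the polynomials by three pieces of data:

- the set $\mathcal Q$;
- the part of the partition (F2) containing $F|_Q$, for each $Q\in\mathcal Q$;
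- the endpoints of the intervals of $U$, rounded to a grid of mesh $\zeta$.

There are at most $e^{C\gamma L^{d+1}}$ classes with $|\mathcal Q|=\gamma$. Fix a representative $F$ of each class, together with its $M$, $\lambda$ and functions $h_k$.

Any $F'$ in the class of $F$ satisfies

$$\|h_k(F')-h_k(F)\|_\infty\le8\zeta/\lambda\le8\zeta n. \tag{16}$$

On the cells of $\mathcal Q$, this follows from (F2). Elsewhere, $F$ takes values in $U$, where $h_k$ vanishes, and $F'$ takes values within $\zeta$ of $U$.

For the moment, replace the sample by a Poisson process of intensity $n$. For a representative $F$, the variables $Y_k=\sum_ih_k(F(X_i))$ are independent. Each is the sum of a Poisson(1) variable and an independent remainder. Hence $\Pr(|Y_k-y|<\frac12)\le1/e$ for every real $y$.

Take $y=-\frac nw\int h_k(F)\,d\nu_0$ and apply Hoeffding's inequality. Except with probability $e^{-M/C}$, at least $M/8$ indices $k$ satisfy

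$$\Big|\int h_k(F)\,d\nu\Big|\ge\frac w{2n}. \tag{17}$$

The probability that this fails for some representative is at most

$$\sum_{\gamma\ge1}\exp\big(C\gamma L^{d+1}-\gamma L^{d+3}/C\big)\le e^{-L^{d+3}/C}.$$

Conditioning the process to have exactly $n$ points recovers the original sample and multiplies this bound by at most $C\sqrt n$. The result is below $1/D$ for large $D$.

On the remaining event, let $F'$ be arbitrary. Since $\zeta n=o(w/n)$, inequalities (16) and (17) give $|\int h_k(F')\,d\nu|\ge w/(4n)$ for at least $M/8$ indices. Every signed sum of these $h_k$ is $(2/\lambda)$-Lipschitz. Choosing the signs gives

$$\mathcal W(F',\nu)\ge\frac\lambda2\cdot\frac M8\cdot\frac w{4n}\ge\frac w{CLn}.\qquad∎$$

### All scales

For each $J\ge1$, put $D=2^J$ and draw an independent sample as in Lemma 5. Let $p_J$ be the density obtained from its empirical measure by spreading each atom uniformly over the points of $\mathcal X$ within distance $D^{-d-3}$. Define

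$$p^*=\sum_{J\ge1}\frac{p_J}{J(J+1)},$$

and replace $p^1_1$ by $(1-\delta)p^1_1+\delta p^*$.

Fix a large $J$ and condition on all the other samples. Apply Lemma 5 with

$$w=\frac\delta{J(J+1)},\qquad\nu_0=\mathbb P^1_1-\mathbb P^2_1-w\,p_J\,dx .$$

The measure $\nu_0$ does not depend on sample $J$. Members of $\Pi_D^*$ are $CD^2$-Lipschitz in $x$, so spreading the atoms changes $\mathcal W$ by at most $CD^{-d-1}$.

By the Borel–Cantelli lemma, almost surely for all large $D=2^J$,

$$W_1(F\mathbb P^1_1,F\mathbb P^2_1)\ge\frac1{CD^d(\log D)^{4d+9}}\qquad\text{for every }F\in\Pi_D^*.$$

Fix such a realization of $p^*$. Combining this bound with (12), (13) and $D\asymp\log R/\log\log R$ proves Theorem 3. ∎

## D Related Work

The kernel DG methods of Muandet et al. (2013), Ghifary et al. (2017), Li et al. (2018) and Hu et al. (2019) align projected mean embeddings, which is first-order invariance in the sense of Definition 1. Zellinger et al. (2017) proposed matching higher moments of neural features. That $M$ equal moments give Wasserstein distance $O(1/M)$, as used in Step 6, is known; see Kong and Valiant (2017).

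Maps that send several distributions to a common one go back to Lyapunov's convexity theorem and to Dvoretzky et al. (1951). Wang and Zhang (2022) study them as a transport problem, De Lara et al. (2024) analyze the nonconvexity of the constraint, and Gazdieva et al. (2026) approximate shared transport mechanisms by neural networks. We know of no earlier bounds on the Gaussian RKHS norm needed to meet this constraint approximately.

The closest finite-dimensional results are topological. The polynomial sandwich theorem of Stone and Tukey (1942) satisfies order $D^d$ constraints with one polynomial of degree $D$. Its Borsuk–Ulam argument needs constraints that are odd in the polynomial, so it covers neither even moments nor the accuracy requirement (3). Lazarev and Lieb (2013) find a smooth unimodular function orthogonal to finitely many given functions, which is a first-moment statement. Solving exact moment equations topologically, with the optimal order of parameters, is also the strategy of Bondarenko et al. (2013) for spherical designs.

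Finally, the slow approximation of rough functions by Gaussian kernels is well understood (Smale and Zhou, 2003; Belkin, 2018), and Lemma 1 is a standard form of it. Proving nonexistence by comparing metric entropies goes back to Vitushkin and Kolmogorov. Appendix C uses a localized version of that comparison to reach the exponent $d$.
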